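# Immunity to Majority Complaints and the Cost of Explaining Losers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destructive minimal support explains a defeat by exhibiting pairwise comparisons that make a candidate lose whatever the others are. With $n$ voters and $m$ candidates, Borda, Copeland, maximin and the uncovered set always admit supports of size $O(nm)$. We prove that a basic majoritarian requirement rules out such explanations, however the voting rule is designed. For $n\ge4$, every refinement of Split Cycle has worst-case support size $\Theta(nm^2)$. This includes Schulze, Ranked Pairs, River and Stable Voting. For even $n$, size $\Omega(nm^2/\log^4 m)$ is already forced by Coherent Defeat, which only excludes candidates who lose a contest that lies on no majority cycle. This follows from a dichotomy that determines which threshold versions of the axiom allow supports linear in $m$. For even $n$, we also prove a bound of $\Omega(nm^2/\log m)$ for every rule that selects from the supports of maximal lotteries. Under the same hypotheses, any interactive and randomized explanation makes some loser check $m^{2-o(1)}$ pairwise tallies.

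## 1 Introduction

Which voting rules can tell a loser, briefly, why it lost? Experiments suggest that explanations improve the acceptance of collective decisions, particularly among those who dislike the outcome [20]. A designer may therefore want short explanations alongside the usual axioms, and needs to know whether the two are compatible.

One line of work explains an outcome by deriving it from axioms [5], and bounds the length of such derivations [19]. A second line, due to Contet, Grandi and Mengin, exhibits a part of the tournament that forces a candidate to win [6] or to lose [7]. For losers, they obtain supports of size $O(nm)$ under five of the six rules they study. The exception is the top cycle, which may need about $m^2/4$ comparisons. This is the closest earlier result to ours.

The top cycle is no obstacle for a designer, however. The uncovered set selects inside it and explains every defeat with $m-1$ comparisons. A refinement can discard a candidate for a simpler reason than the original rule did, so lower bounds do not pass from a rule to its refinements. Nor do they follow from query complexity: computing the Copeland set or the uncovered set takes $\Omega(m^2)$ queries [18], although both have linear supports. One could therefore hope that every reasonable principle is implemented by some rule with short explanations.

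We show that this fails for *immunity to majority complaints* [16]. This principle says that if a majority prefers $x$ to the winner, the winner can reply with a chain of equally strong majorities leading back to $x$. It defines Split Cycle [17], and it is satisfied by Schulze, Ranked Pairs, River and Stable Voting [9]. Part of its appeal is explanatory: River, for example, comes with a tree that certifies the immunity of its winner [9]. Our results say that, with at least four voters, *every* rule offering this guarantee has a loser whose explanation takes a constant fraction of the tournament. Immunity at a single threshold above $\lceil n/2\rceil$ already forces a near-quadratic number of contests. We assume no neutrality, monotonicity or computability. To our knowledge, these are the first superlinear lower bounds on supports that follow from an axiom rather than from the definition of a particular rule.

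The proofs take short explanations for different candidates, drawn from different tournaments, and find one tournament in which they all hold. In that tournament nobody can win. Two ingredients are adapted from complexity theory: the arc-crossing construction used in lower bounds for connectivity (see [12]), and the counting argument of Håstad, Jukna and Pudlák for depth-three circuits [15]. The main new construction is a network of crossings in which every candidate owes its immunity to logarithmically many well-hidden arcs.

**Paper structure.** Section 2 defines immunity and the rules we consider. Section 3 recalls destructive minimal supports and proves the counting lemma behind our bounds. Section 4 treats Split Cycle, Coherent Defeat and maximal lotteries. Section 5 extends the results to interactive explanations and restricted domains. Table 1 gives an overview. Proofs not given in the body are in the appendix.

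| Tournament solutions | Condition | Worst-case SdMS size | Source |
|---|---|---|---|
| Borda, Copeland, maximin, (weighted) uncovered set | | $O(nm)$ | [7] |
| Every refinement of Split Cycle | $n\ge4$ | $\Theta(nm^2)$ | Theorem 1 |
| Some $(a,b)$-immune solution | $b\le\lceil n/2\rceil$ | $O(nm)$ | Theorem 2 |
| Every $(a,b)$-immune solution | $b>\lceil n/2\rceil$ | $\Omega((n-a+1)m^2/\log^4m)$ | Theorem 2 |
| Every solution satisfying Coherent Defeat | $n$ even | $\Omega(nm^2/\log^4m)$ | Corollary 1 |
| Every refinement of the essential set | $n$ even | $\Omega(nm^2/\log m)$ | Theorem 3 |

*Table 1. Size of smallest destructive minimal supports (SdMSs) with $n$ voters and $m$ candidates. The whole tournament has size $nm(m-1)/2$.*

## 2 Preliminaries

We use the model of Aziz et al. [2]. Let $\mathcal C$ be a set of $m\ge2$ candidates. An *arc* is an ordered pair of distinct candidates, and a *contest* is an unordered pair. A *partial $n$-weighted tournament* $G=(\mathcal C,\mu)$ gives each arc a nonnegative integer weight, with $\mu(x,y)+\mu(y,x)\le n$. It is *complete* if equality always holds. Tournaments are complete unless stated otherwise.

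We say that $x$ *beats* $y$ if $\mu(x,y)>n/2$. A *$b$-path* is a directed path whose arcs all have weight at least $b$. We fix a linear order on $\mathcal C$. The *balanced tournament* has $\mu(x,y)=\lceil n/2\rceil$ whenever $x$ precedes $y$.

A *tournament solution*, or *rule*, is any function $S$ mapping each complete tournament to a nonempty set of candidates. It *refines* $S'$ if $S(G)\subseteq S'(G)$ for all $G$.

**Definition 1.** Given integers $a,b$ with $n/2<a\le n$ and $1\le b\le a$, a candidate $l$ is *$(a,b)$-immune* if, for every $x$ with $\mu(x,l)\ge a$, there is a $b$-path from $l$ to $x$. A solution is $(a,b)$-immune if it selects only $(a,b)$-immune candidates.

The case $a=b$ is Heitzig's immunity from binary arguments [16]. Taking $b<a$ weakens it, since the reply may then be weaker than the complaint. We consider the following classes of solutions.

- *Split Cycle* ($\mathrm{SC}$) selects the candidates that are $(a,a)$-immune for every $a>n/2$ [17]. Schulze, Ranked Pairs, River and Stable Voting refine it [9,17].
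- A solution satisfies *Coherent Defeat* [8] if it is $(a,a)$-immune for $a=\lfloor n/2\rfloor+1$. That is, a defeat lying on no majority cycle excludes the defeated candidate. This holds for all refinements of $\mathrm{SC}$ and of the Schwartz set. It also holds for the Kemeny and Slater rules: if $l$ cannot reach a candidate who beats it, any ranking topped by $l$ is improved by moving $l$ and everything it reaches to the bottom, in the same relative order.
- A probability distribution $p$ on $\mathcal C$ is a *maximal lottery* [14] if $\sum_{x\ne y}p(x)(\mu(x,y)-\mu(y,x))\ge0$ for every $y$. The *essential set* ($\mathrm{ES}$) is the union of the supports of the maximal lotteries [13].

**Example 1.** Let $n=4$, $\mu(x,y)=\mu(y,z)=4$ and $\mu(z,x)=3$. All three candidates are $(3,3)$-immune, so Coherent Defeat excludes nobody. Only $x$ is $(4,4)$-immune, so $\mathrm{SC}$ selects $x$ alone.

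## 3 Destructive Minimal Supports and Guards

We write $\mathcal X\subseteq G$ if no weight in $\mathcal X$ exceeds the corresponding weight in $G$. A complete $G$ with $\mathcal X\subseteq G$ is a *completion* of $\mathcal X$. A candidate is a *necessary loser* of $\mathcal X$ if it loses in every completion.

**Definition 2** ([7])**.** Given a tournament $G$ and a candidate $l\notin S(G)$, a *destructive minimal support* is an inclusion-minimal partial tournament $\mathcal X\subseteq G$ of which $l$ is a necessary loser. Its *size* $|\mathcal X|$ is the sum of its weights. An *SdMS* is a destructive minimal support of least size.

Let $D_S(n,m)$ be the largest size of an SdMS over all $G$ and all $l\notin S(G)$. To bound it from below, we record which arcs an explanation prevents from becoming heavy.

**Definition 3.** Fix integers $q$ and $h\ge1$ with $n/2<q\le n$. Let $H$ be a set of arcs, no two opposite, each of weight at most $q$ in $G$. Then $G+H$ is the tournament obtained by giving these arcs weight $q$ and their reverses weight $n-q$.

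A *guard* for $l\notin S(G)$ is a set $\Gamma$ of arcs such that $l\notin S(G+H)$ for every such $H$ with $|H|\le h$ and $H\cap\Gamma=\varnothing$. We write $K=K_S(q,h)$ for the least integer such that every loser of every tournament has a guard with at most $K$ arcs.

**Example 2.** If $w$ has a higher Borda score than $l$, the arcs incident to $w$ or $l$ form a guard for $l$. Hence $K=O(m)$ for Borda.

**Lemma 1.** *For every solution $S$ and all $q,h$, we have $D_S(n,m)\ge(n-q+1)K_S(q,h)$.*

*Proof.* Let $\mathcal X$ be an SdMS for $l\notin S(G)$, and let $\Gamma=\{(x,y):\mu_{\mathcal X}(y,x)>n-q\}$. Then $|\mathcal X|\ge(n-q+1)|\Gamma|$. Passing from $G$ to $G+H$ can lower only the reverses of arcs of $H$, and it sets their weights to $n-q$. If $H$ avoids $\Gamma$, then $G+H$ is still a completion of $\mathcal X$, so $l$ loses in it. ∎

A small guard is unlikely to contain an arc placed at random. The next definition allows us to repeat this observation.

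**Definition 4.** A *hiding scheme of spread $N$* consists of a tournament $B$ with all weights at most $q$, and finitely many mutually independent random pairs $(F_i,H_i)$, $i\in I$, of arc sets, such that:

(a) the union of all the $F_i$ and $H_i$ never contains opposite arcs, and $|\bigcup_iH_i|\le h$;

(b) there are fixed, pairwise disjoint arc sets $Z_i$ with $H_i\subseteq Z_i$;

(c) $\Pr[e\in H_i\mid F_i]\le1/N$ for every arc $e$ and every $i$.

For $A\subseteq I$, we put $G_A=B+\big(\bigcup_{i\in I}F_i\cup\bigcup_{i\in A}H_i\big)$.

**Lemma 2.** *Given a hiding scheme of spread $N$, a candidate $l$ and an integer $r\ge1$, suppose that $l\notin S(G_A)$ for every outcome and every $A$ with $|A|<r$. Then*
$$\Pr[l\in S(G_I)]\le(K/N)^r .$$

*Proof.* For each tournament $G$ in which $l$ loses, fix a guard $\Gamma(G)$ with at most $K$ arcs. Call a sequence $(i_1,\dots,i_t)$ of $t\le r$ distinct indices *active* if $H_{i_u}$ meets $\Gamma(G_{\{i_1,\dots,i_{u-1}\}})$ for every $u\le t$. Let $Y_t$ be the number of active sequences of length $t$, so that $Y_0=1$.

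Suppose $l\in S(G_I)$. Take an active sequence of length $t<r$, with index set $A$. The candidate $l$ loses in $G_A$ and wins in $G_I=G_A+\bigcup_{j\notin A}H_j$. Hence some $H_j$ with $j\notin A$ meets $\Gamma(G_A)$, and the sequence has an active extension. Thus $l\in S(G_I)$ implies $Y_r\ge1$.

Now fix any sequence of $t<r$ distinct indices, with index set $A$. Condition on all the $F_i$, and on the $H_i$ with $i\in A$. This determines both $\Gamma(G_A)$ and whether the sequence is active. By independence, (b) and (c), the conditional expected number of $j\notin A$ for which $H_j$ meets $\Gamma(G_A)$ is at most
$$\sum_{j\notin A}\frac{|\Gamma(G_A)\cap Z_j|}{N}\le\frac KN .$$
Summing over sequences gives $\mathbb E[Y_{t+1}]\le(K/N)\,\mathbb E[Y_t]$. Therefore $\Pr[Y_r\ge1]\le\mathbb E[Y_r]\le(K/N)^r$. ∎

## 4 Lower Bounds on Smallest Destructive Minimal Supports

In each proof, we build a random tournament and use Lemma 2 to bound the winning probability of every possible winner. These probabilities must sum to at least one, which forces $K$ to be large.

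### 4.1 Refinements of Split Cycle

A candidate fails to be immune because of a cut, as in the analysis of the margin of victory for Split Cycle [10]. A refinement need not mention this cut, since it may prefer some other immune candidate. We therefore use a gadget that can be read in two ways, each hiding different arcs.

**Definition 5.** A *switch of order $s\ge1$* has two distinct *inputs* $x_0,x_1$, an *output* $o$ distinct from both, and $4s$ further *inner* candidates. Draw, uniformly and independently, an ordering of the inner candidates, two integers $\alpha_0,\alpha_1\in\{s+1,\dots,2s\}$ and an integer $\beta\in\{1,\dots,s\}$. Cut the ordering into consecutive lists $P_0,P_1,Q,R$ of lengths
$$\alpha_0-\beta,\qquad\alpha_1-\beta,\qquad\beta,\qquad4s-\alpha_0-\alpha_1+\beta,$$
all of which are positive. For $c\in\{0,1\}$, let $F^c$ consist of the arcs of the two paths $x_c\,P_c\,Q\,o$ and $x_{1-c}\,P_{1-c}\,R$, and let
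$$H^c=\{(\operatorname{last}P_{1-c},\operatorname{first}Q),\ (\operatorname{last}P_c,\operatorname{first}R)\}.$$

```
x0 --> P0 --> Q --> o        x0 --> P0     Q --> o
                                       \ /
                                        X
                                       / \
x1 --> P1 --> R              x1 --> P1     R

        F^0                           F^1
```
*Figure 1. The two readings of a switch. All arcs point to the right.*

In $F^c$, only the input $x_c$ reaches the output. The two readings complete to the same acyclic graph, since $F^0\cup H^0=F^1\cup H^1=F^0\cup F^1$. Neither reading reveals where the crossing is.

**Lemma 3.** *For $c\in\{0,1\}$ and every arc $e$, we have $\Pr[e\in H^c\mid F^c]\le1/s^2$.*

*Proof.* Knowing $F^c$ amounts to knowing the lists $L=P_cQ$ and $L'=P_{1-c}R$. Their lengths are $\alpha_c>s$ and $4s-\alpha_c\ge2s$. Each of the $s^2$ values of $(\alpha_{1-c},\beta)$ gives exactly one outcome consistent with these lists: cut $L$ before its last $\beta$ entries, and cut $L'$ after its first $\alpha_{1-c}-\beta\le2s-1$ entries. These outcomes are equally likely.

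One arc of $H^c$ goes from $L'$ to $L$ and the other from $L$ to $L'$. Either arc determines both cuts. So $e$ belongs to $H^c$ in at most one of the $s^2$ outcomes. ∎

A single switch suffices when immunity is required at two separate levels.

**Theorem 1.** *Given $n$ voters, $m\ge7$ candidates and integers $\lceil n/2\rceil<b\le a<b'\le a'\le n$, every solution $S$ that is both $(a,b)$-immune and $(a',b')$-immune satisfies*
$$D_S(n,m)\ge\frac{n-a'+1}{2}\left\lfloor\frac{m-3}{4}\right\rfloor^2 .$$
*In particular, for $n\ge4$, every refinement $S$ of Split Cycle has $D_S(n,m)=\Theta(nm^2)$.*

*Proof.* Let $q=a'$, $h=2$ and $s=\lfloor(m-3)/4\rfloor$. Place a switch of order $s$ on $4s+3$ candidates. Obtain $B$ from the balanced tournament by giving weight $a$ to $(o,x_0)$ and $(o,x_1)$, and weight $a'$ to $(o,z)$ for every candidate $z$ outside the switch. Let $G=B+(F^0\cup F^1)$.

In $G$, the arcs of weight at least $b'$ form an acyclic graph. Every candidate other than $x_0$ and $x_1$ has an incoming arc of weight $a'$, and so is not $(a',b')$-immune. Hence $S(G)\subseteq\{x_0,x_1\}$.

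In $B+F^c$, every $b$-path from $x_{1-c}$ stays on the path $x_{1-c}P_{1-c}R$ and misses $o$. Since $\mu(o,x_{1-c})=a$, the candidate $x_{1-c}$ is not $(a,b)$-immune and loses. By Lemma 3, $B$ and the single pair $(F^c,H^c)$ form a hiding scheme of spread $s^2$, with $G_I=G$. Lemma 2 with $r=1$ gives $\Pr[x_{1-c}\in S(G)]\le K/s^2$ for both values of $c$.

As $S(G)$ is nonempty, $K\ge s^2/2$, and Lemma 1 gives the bound. For Split Cycle, take $a=b=\lceil n/2\rceil+1$ and $a'=b'=a+1$, so that $n-a'+1=\lfloor n/2\rfloor-1$. The matching upper bound is the size of the tournament. ∎

**Example 3.** Theorem 1 shows that a tree of rebuttals, together with the winner's own contests, cannot in general exclude the other candidates. This is visible with four candidates under Ranked Pairs. Give the arcs $(w,x)$, $(x,y)$, $(y,z)$, $(x,z)$, $(y,w)$, $(z,w)$ the margins $18,16,14,6,4,2$. Then $w$ wins, and the path $wxyz$ rebuts both of its defeats. If instead $z$ beats $x$ by $20$, this path and all contests of $w$ are unchanged, but $z$ wins. In particular, the Ranked Pairs audit assertions as stated in [4, Section 4.2] remain true after this change, so they do not determine the winner.

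### 4.2 Coherent Defeat and Immunity at One Threshold

With a single threshold, the previous proof no longer confines the winner to two candidates. The candidates along a long cycle may all be immune, and the rule can choose among them according to where the hidden arcs lie. We need every candidate to win with probability below $1/m$. This leads to our main result.

**Theorem 2.** *Given $n$ voters, $m$ candidates and integers $a,b$ with $n/2<a\le n$ and $1\le b\le a$:*

*i. if $b\le\lceil n/2\rceil$, some $(a,b)$-immune solution $S$ has $D_S(n,m)\le(\lfloor n/2\rfloor+1)(m-1)$;*

*ii. otherwise, every $(a,b)$-immune solution $S$ has*
$$D_S(n,m)\ge\frac{n-a+1}{2}\left\lfloor\frac{m}{10\lceil\log_2m\rceil^2}\right\rfloor^2 .$$

Case *i* is achieved by a known variant of the uncovered set (Appendix A).

*Proof of ii.* Let $r=\lceil\log_2m\rceil$ and $s=\lfloor m/(10r^2)\rfloor$. We may assume $s\ge1$, and hence $r\ge2$. Let $q=a$ and $h=4r^2$.

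*The network.* We use $2r^2$ independent switches of order $s$, indexed by the set $I$ of triples $(c,i,j)$ with $c\in\{0,1\}$ and $1\le i,j\le r$. Each switch has its own inner candidates and its own output $o_{c,i,j}$. This takes $2r^2(4s+1)\le m$ candidates, and we call the others *spare*.

The switches with first index $c$ form *grid $c$*. Let $V_c$ be the set of their inner candidates and outputs, and let $t_c=o_{c,r,r}$. The inputs of switch $(c,i,j)$ are
$$x_0=\begin{cases}o_{c,i-1,j}&\text{if }i>1,\\ t_0&\text{if }i=1,\end{cases}\qquad\qquad x_1=\begin{cases}o_{c,i,j-1}&\text{if }j>1,\\ t_1&\text{if }j=1.\end{cases}$$
Thus $t_0$ feeds one side of both grids, and $t_1$ feeds another. Since $r\ge2$, the two inputs and the output of each switch are distinct. Obtain $B$ from the balanced tournament by giving weight $a$ to the arcs from $t_0$ to the spare candidates.

*Two hiding schemes.* For $d\in\{0,1\}$, *scheme $d$* uses the pair $(F^d,H^d)$ in every switch. We check Definition 4. Every arc of a switch touches one of its inner candidates, and each switch is acyclic, so there are no opposite arcs. There are $4r^2$ hidden arcs in all. Those of a switch join two of its own inner candidates, which gives (b). Lemma 3 gives (c) with $N=s^2$. Both schemes have the same full tournament $G=G_I$.

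In any $G_A$, call an arc *heavy* if its weight is at least $b$. As $b>\lceil n/2\rceil$, the heavy arcs are exactly the switch arcs present and the arcs from $t_0$ to spare candidates. All of them have weight $a$, and every candidate has an incoming heavy arc. Hence a candidate lying on no heavy cycle is not $(a,b)$-immune, and loses. In particular, spare candidates always lose.

*Claim. In scheme $1-c$, if $|A|<r$, then no candidate of $V_c$ lies on a heavy cycle of $G_A$.*

We prove this for $c=0$. The other case follows by exchanging $0$ with $1$ and $i$ with $j$.

Every heavy arc leaving $V_0$ starts at $t_0$. A heavy path inside $V_0\setminus\{t_0\}$ increases $i+j$ whenever it moves to a new switch, and each switch is acyclic. So a heavy cycle that meets $V_0$ contains $t_0$.

Follow such a cycle from $t_0$ until it next visits $t_0$ or $t_1$. This segment enters some switch $(c',1,j)$ through its input $x_0$. It then crosses switches of grid $c'$, each from an input to the output, and ends at $o_{c',r,r}$. Along the way, $i$ rises from $1$ to $r$. It rises by one exactly when the next switch is entered through its input $x_0$. Counting the first switch, the segment therefore crosses $r$ distinct switches from $x_0$ to the output.

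In scheme $1$, a switch outside $A$ carries only the arcs $F^1$, in which $x_0$ does not reach the output. So these $r$ switches all belong to $A$. This proves the claim.

*Conclusion.* Apply Lemma 2 to each $l\in V_c$, using scheme $1-c$. This gives $\Pr[l\in S(G)]\le(K/s^2)^r$ for every candidate $l$. Some candidate always wins, so $1\le m(K/s^2)^r$. Since $m\le2^r$, we obtain $K\ge s^2/2$, and Lemma 1 completes the proof. ∎

Coherent Defeat is the case $a=b=\lfloor n/2\rfloor+1$, which falls under *ii* exactly when $n$ is even.

**Corollary 1.** *For even $n$, every solution satisfying Coherent Defeat has $D_S(n,m)=\Omega(nm^2/\log^4m)$. This includes every refinement of the Schwartz set, of the Kemeny rule and of the Slater rule. For odd $n$, some solution satisfying Coherent Defeat has $D_S(n,m)=O(nm)$.*

Parity matters only at the threshold of a bare majority. For example, suppose we ask only that a complaint by $90\%$ of the voters be answerable by a chain of $51\%$ majorities. Theorem 2 then gives $\Omega(nm^2/\log^4m)$ for every $n>50$.

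### 4.3 Maximal Lotteries

Maximal lotteries resolve cycles by a different principle, but the same counting applies. In Appendix A we build a tournament whose essential set moves to a disjoint set of candidates once $\lceil\log_2m\rceil$ hidden arcs are all present.

**Theorem 3.** *Given an even number $n$ of voters and $m\ge84$ candidates, every refinement $S$ of the essential set satisfies*
$$D_S(n,m)\ge\frac n4\left\lfloor\frac m5\right\rfloor\left\lfloor\frac{m}{6\lceil\log_2m\rceil}\right\rfloor .$$

## 5 Other Explanation Formats and Domains

**Interactive explanations.** A sentence such as "no strong majority crosses this cut" is short, but it asks the loser to accept many tallies. We can allow explanations of any form and count only the tallies that must be checked.

**Definition 6.** A *$k$-check protocol* for $S$ is a randomized verifier that is given a candidate $l$, exchanges arbitrary messages with an explainer, and reads the weights of at most $k$ contests of $G$. If $l\notin S(G)$, some explainer makes it accept with probability at least $2/3$. If $l\in S(G)$, no explainer makes it accept with probability above $1/3$.

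For Borda, Copeland and maximin, $k=2m$ suffices: the explainer names a candidate with a higher score, and the verifier checks both scores. The next result uses the standard argument for randomized certificates [1] to turn a protocol into a guard.

**Theorem 4.** *Every $k$-check protocol for $S$ satisfies:*

*i. $k=\Omega(m^2)$ under the hypotheses of Theorem 1;*

*ii. $k=\Omega(m^2/\log^6m)$ under the hypotheses of Theorem 2.ii;*

*iii. $k=\Omega(m^2/\log^2m)$ under the hypotheses of Theorem 3.*

**Restricted domains.** A bound *holds on a domain* of tournaments if it remains true when both the inputs of $S$ and the completions in Definition 2 are restricted to that domain. The bound for Split Cycle needs neither intransitive voters nor equal margins.

**Proposition 1.**

*i. For $n\ge36$, the bound for refinements of Split Cycle holds on the domain of tournaments induced by $n$ rankings. So does the lower bound of Corollary 1 when $n$ is even.*

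*ii. For $n\ge6m^2$, the bound $\Omega(nm^2)$ for refinements of Split Cycle holds on the domain of tournaments whose margins are all nonzero and distinct.*

## 6 Conclusion

The short explanations found in [7] cannot be extended to any refinement of Split Cycle once there are four voters. Among threshold immunity axioms, supports linear in $m$ are possible exactly when a rebuttal may use arcs of weight $\lceil n/2\rceil$. Under Split Cycle itself, the cost falls on the losers alone, since a winner is certified by its own contests and a tree of strongest paths, of total size $O(nm)$.

Our bounds concern the worst case, and they count pairwise comparisons or tallies. They do not address typical elections, or explanations that inspect whole ballots. Two mathematical questions remain. We do not know whether the logarithmic factors in Theorems 2 and 3 can be removed. We also do not know whether Theorem 3 extends to odd $n$, and in particular to refinements of the bipartisan set in unweighted tournaments.

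## References

1. Aaronson, S.: Quantum certificate complexity. J. Comput. Syst. Sci. 74(3) (2008)
2. Aziz, H., Brill, M., Fischer, F., Harrenstein, P., Lang, J., Seedig, H.G.: Possible and necessary winners of partial tournaments. J. Artif. Intell. Res. 54 (2015)
3. Bachmeier, G., et al.: $k$-majority digraphs and the hardness of voting with a constant number of voters. J. Comput. Syst. Sci. 105 (2019)
4. Blom, M., Stuckey, P.J., Teague, V., Vukcevic, D.: Risk-limiting audits for Condorcet elections. arXiv:2303.10509 (2023)
5. Cailloux, O., Endriss, U.: Arguing about voting rules. In: AAMAS (2016)
6. Contet, C., Grandi, U., Mengin, J.: Explaining tournament solutions with minimal supports. In: AAAI (2026)
7. Contet, C., Grandi, U., Mengin, J.: Characterizing necessary losers to explain tournaments solutions. In: ADT (2026). arXiv:2608.23446
8. Ding, Y., Holliday, W.H., Pacuit, E.: An axiomatic characterization of Split Cycle. arXiv:2210.12503 (2022)
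9. Döring, M., Brill, M., Heitzig, J.: The River method. arXiv:2504.14195 (2025)
10. Döring, M., Peters, J.: Margin of victory for weighted tournament solutions. In: AAMAS (2023)
11. Duggan, J.: Uncovered sets. Soc. Choice Welf. 41 (2013)
12. Dürr, C., Heiligman, M., Høyer, P., Mhalla, M.: Quantum query complexity of some graph problems. SIAM J. Comput. 35(6) (2006)
13. Dutta, B., Laslier, J.-F.: Comparison functions and choice correspondences. Soc. Choice Welf. 16 (1999)
14. Fishburn, P.C.: Probabilistic social choice based on simple voting comparisons. Rev. Econ. Stud. 51(4) (1984)
15. Håstad, J., Jukna, S., Pudlák, P.: Top-down lower bounds for depth-three circuits. Comput. Complex. 5 (1995)
16. Heitzig, J.: Social choice under incomplete, cyclic preferences. arXiv:math/0201285 (2002)
17. Holliday, W.H., Pacuit, E.: Split Cycle: a new Condorcet-consistent voting method independent of clones and immune to spoilers. Public Choice 197 (2023)
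18. Maiti, A., Dey, P.: Query complexity of tournament solutions. arXiv:1611.06189
19. Peters, D., Procaccia, A.D., Psomas, A., Zhou, Z.: Explainable voting. In: NeurIPS (2020)
20. Suryanarayana, S.A., Sarne, D., Kraus, S.: Justifying social-choice mechanism outcome for improving participant satisfaction. In: AAMAS (2022)

## Appendix

### A Proofs for Section 4

**Proof of Theorem 2.i.** We use Gillies' covering relation (see [11]): $x$ *covers* $l$ if $x$ beats $l$ and every candidate who beats $x$ also beats $l$. This relation is irreflexive and transitive, so the set $S(G)$ of uncovered candidates is nonempty.

Let $l\in S(G)$ and $\mu(x,l)\ge a$. Then $x$ beats $l$ without covering it, so some $z\notin\{x,l\}$ beats $x$ and does not beat $l$. Both arcs of the path $l\,z\,x$ have weight at least $\lceil n/2\rceil\ge b$. Hence $S$ is $(a,b)$-immune.

Now suppose that $x$ covers $l$. For each $z$ that beats $l$, including $x$, keep $\lfloor n/2\rfloor+1$ comparisons on $(z,l)$. Any other $z\ne l$ does not beat $x$, and for it we keep $\lceil n/2\rceil$ comparisons on $(x,z)$. Then $x$ covers $l$ in every completion. So this partial tournament contains a destructive minimal support, and its size is at most $(\lfloor n/2\rfloor+1)(m-1)$. ∎

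**Proof of Theorem 3.** Let $r=\lceil\log_2m\rceil$, $s=\lfloor m/(6r)\rfloor\ge2$, $q=n/2+1$ and $h=r$. Let $V$ consist of two candidates $z,z'$, a set $U$ of $\lfloor m/5\rfloor$ candidates, and candidates $v_{i,j}$ for $1\le i\le r$ and $j\in\mathbb Z_s$. Outside $V$, take a candidate $w_{i,j}$ for each such $(i,j)$, and a candidate $y_v$ for each $v\in V\setminus\{z\}$. This uses $3+2|U|+3rs\le m$ candidates. The others are spare.

In $B$, the following arcs have weight $q$, and all other contests are tied:

- $v_{i,j-1}\to w_{i,j}\to v_{i,j}$ for all $i,j$, and $w_{i,0}\to z$ for all $i$;
- $z\to y_v\to v$ for all $v\in V\setminus\{z\}$;
- $z'\to y_v$ for all $v\in V\setminus\{z,z'\}$;
- the arcs from $z$ to the spare candidates.

For $i\in I=\{1,\dots,r\}$, let $F_i=\varnothing$. Let $H_i$ consist of one arc drawn uniformly and independently from $U\times\{w_{i,j}:j\in\mathbb Z_s\}$. This is a hiding scheme of spread $N=|U|s$.

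In every $G_A$, all positive margins equal $2$. Define the *slack* of $y$ under $p$ as the mass of the candidates who beat $y$, minus the mass of those whom $y$ beats. A lottery is maximal if and only if all its slacks are nonnegative.

Suppose first that $|A|<r$. Pick $i\notin A$, and let $p$ be a maximal lottery of $G_A$. The slacks of the $w_{i,j}$, $j\in\mathbb Z_s$, sum to $-p(z)$, so $p(z)=0$. The slack of $y_{z'}$ is $p(z)-p(z')$, so $p(z')=0$. For every other $v\in V$, the slack of $y_v$ is $p(z)+p(z')-p(v)$, so $p(v)=0$. Thus $S(G_A)\cap V=\varnothing$.

Now consider $G_I$, and let $w_{i,j_i}$ be the head of the arc in $H_i$. Define masses $f$ by $f(z)=4$, $f(z')=3$, $f=6$ on $U$, and $f=0$ outside $V$. For each $i$, choose the values $f(v_{i,j})$ with minimum $0$ so that
$$f(v_{i,j-1})-f(v_{i,j})=\frac2s+4\cdot\mathbf 1[j=0]-6\cdot\mathbf 1[j=j_i].$$
This is possible because the right-hand sides sum to zero over $j\in\mathbb Z_s$. Around this cycle, $f$ increases only at step $j_i$, and by less than $6$. Hence $0\le f(v_{i,j})<6$.

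Under $f$, each $w_{i,j}$ has slack $2/s$, each $y_v$ has slack at least $1$, each spare candidate has slack $4$, and each member of $V$ has slack $0$. Normalizing $f$ therefore gives a maximal lottery $p$ with positive slack everywhere outside $V$.

Let $p'$ be any maximal lottery of $G_I$. By antisymmetry, the $p'$-average of the slacks under $p$ is the negative of the $p$-average of the slacks under $p'$. Both averages are nonnegative, so both vanish, and $p'$ is supported in $V$. Thus $S(G_I)\subseteq V$.

Applying Lemma 2 to each $l\in V$ gives $1\le m(K/N)^r$, so $K\ge N/2$. Lemma 1, with $n-q+1=n/2$, completes the proof. ∎

### B Proofs for Section 5

**Proof of Theorem 4.** We show that a $k$-check protocol implies $K_S(q,h)\le6hk$. Let $l\notin S(G)$, and fix an explainer strategy that is accepted on $G$ with probability at least $2/3$. For each contest, consider the probability that the verifier reads it in this interaction. These probabilities sum to at most $k$. Let $\Gamma$ contain both arcs of every contest read with probability at least $1/(3h)$. Then $|\Gamma|\le6hk$.

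Let $H$ be as in Definition 3, with $|H|\le h$ and $H\cap\Gamma=\varnothing$. The verifier reads the contest of some arc of $H$ with probability less than $1/3$. So with probability greater than $1/3$ it accepts without reading any of them. These runs are unchanged if the tournament is $G+H$ and the explainer follows the same strategy. Hence $l\notin S(G+H)$, and $\Gamma$ is a guard.

The proofs of Theorems 1, 2.ii and 3 give, respectively, $K=\Omega(m^2)$ with $h=2$, $K=\Omega(m^2/\log^4m)$ with $h=O(\log^2m)$, and $K=\Omega(m^2/\log m)$ with $h=O(\log m)$. The three bounds follow from $k\ge K/(6h)$. ∎

**Proof of Proposition 1.** Lemmas 1 and 2 remain valid on any domain containing all the tournaments $G_A$ of the scheme, provided Definition 3 only considers tournaments in that domain.

*i.* In both constructions, $G_A$ arises from the balanced tournament by raising each arc of a set $E$ by at most $3$, where every candidate has at most two incoming arcs in $E$. We realize it with the usual star-forest form of McGarvey's construction (see [3]).

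Split $E$ into two sets in which all in-degrees are at most one. The underlying graph of each set has at most one cycle per component, so it has a proper $3$-colouring. The arcs whose tails have a given colour form vertex-disjoint out-stars. Thus $E$ splits into six star forests, and $G_A$ is reached by at most $18$ steps, each raising a star forest by one.

Given a star forest, treat the remaining candidates as trivial stars. One voter lists the stars in some order, each with its centre first. A second voter reverses the order of the stars and of the leaves within each star, again putting each centre first. These two voters agree on the arcs of the forest and disagree on every other contest. We use at most $18$ such pairs, fill up with pairs of opposite rankings, and add the fixed linear order if $n$ is odd. This profile induces $G_A$.

*ii.* Number the contests $1,\dots,M$, where $M=m(m-1)/2$. In the proof of Theorem 1, replace the weight used on contest number $u$ by:

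- $\lceil n/2\rceil+2M+u$ for an arc that had weight $a'$;
- $\lceil n/2\rceil+M+u$ for an arc that had weight $a$;
- $\lceil n/2\rceil+u$, in the direction of the fixed order, for a balanced contest.

All margins are now nonzero and distinct. All weights are at most $3n/4$, because $n\ge6m^2$. The three classes of arcs keep their order of strength. So Split Cycle still selects inside $\{x_0,x_1\}$ in $G$, and still excludes $x_{1-c}$ in $B+F^c$.

Each added arc $e$ is now raised to its own fixed weight $q_e\le3n/4$. In Lemma 1, let $\Gamma$ consist of the arcs $e=(x,y)$ with $\mu_{\mathcal X}(y,x)>n-q_e$. This gives $D_S(n,m)\ge nK/4$. Lemmas 2 and 3 are unaffected, so $D_S(n,m)\ge\frac n8\lfloor(m-3)/4\rfloor^2$. ∎
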